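# Contraction of the Quantum Hockey-Stick Divergence: A Measurement Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise makes quantum states harder to tell apart and can thereby make a computation private. Hirche, Rouzé and Stilck França quantified this effect through the contraction coefficient of the hockey-stick divergence, and proved that it can be computed on orthogonal pure states. The proofs we know of decompose the input states and then track the divergence through several reductions.

Here we give a simpler proof of the full theorem by decomposing the measurement instead. Any measurement, pulled back through the channel, is the sum of an operator that satisfies pure differential privacy and an operator bounded by the claimed coefficient. The theorem then follows in one line, without trace norm identities, rescaling, monotonicity or convexity. The same decomposition also gives the sharp non-linear form of the bound.

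## I. Introduction

Differential privacy [1] limits what the output of a computation reveals about its input. In its quantum version [2], a channel $\mathcal A$ is $(\epsilon,\delta)$-differentially private if

$$
\operatorname{Tr}M\mathcal A(\rho)\le e^{\epsilon}\operatorname{Tr}M\mathcal A(\sigma)+\delta \tag{I.1}
$$

for every measurement $M$ and every pair of states $\rho\sim\sigma$ declared to be neighbours. Hirche, Rouzé and Stilck França [3] expressed this condition through the hockey-stick divergence $E_\gamma$ of [4]. Their main theorem [3, Theorem II.2] says that the contraction coefficient of $E_\gamma$ is the largest output divergence between two orthogonal pure inputs. It extends the formulas of Dobrushin [5] for the total variation distance, of Ruskai [6] for the trace distance, and of Asoodeh, Diaz and Calmon [7, Theorem 3] for the classical hockey-stick divergence.

The proof in [3] turns the positive and negative parts of $\rho-\gamma\sigma$ into states and breaks these into pure states. So does the shortest later proof we know of, given by Shi and Wang [8, Lemma 10], whose central identity also appears in [9, Lemma 1]. We will see that the input states can be left as they are. It is enough to diagonalize the pulled-back measurement and apply the identity

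$$
[b,\gamma b+\delta]=[b,\gamma b]+[0,\delta],\qquad b,\delta\ge0,\quad\gamma\ge1, \tag{I.2}
$$

to its eigenvalues.

The paper is arranged as follows.

- In Section II we prove the theorem from the definitions and compare the argument with earlier ones.
- In Section III we recover its consequences for local privacy and for layered noisy algorithms.
- In Section IV we use the same decomposition to obtain the sharp non-linear contraction bound.

**Notations:** As in [3], Hilbert spaces have finite dimension. States are positive semidefinite operators of trace one, and for a unit vector $|\varphi\rangle$ we write $\varphi=|\varphi\rangle\langle\varphi|$. By a measurement we mean an operator $M$ with $0\le M\le I$. The positive part of a Hermitian operator $X$ is $X^+$. Channels are completely positive and trace preserving, and the adjoint of a channel $\mathcal N$ is defined by $\operatorname{Tr}\mathcal N^\dagger(M)X=\operatorname{Tr}M\mathcal N(X)$. Input spaces have dimension at least two, since otherwise both suprema in the theorem are over the empty set.

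## II. The hockey-stick divergence and its contraction

For $\gamma\ge1$, the hockey-stick divergence of two states and the contraction coefficient of a channel are

$$
E_\gamma(\rho\|\sigma):=\operatorname{Tr}(\rho-\gamma\sigma)^+,
\qquad
\eta_\gamma(\mathcal N):=\sup_{\rho,\sigma}\frac{E_\gamma(\mathcal N(\rho)\|\mathcal N(\sigma))}{E_\gamma(\rho\|\sigma)},
$$

where the supremum runs over states for which the denominator is nonzero. We need only one standard fact about the positive part.

**Lemma II.1.** *If $X$ is Hermitian and $0\le C\le cI$, then $\operatorname{Tr}CX\le c\operatorname{Tr}X^+$. In particular,*

$$
E_\gamma(\rho\|\sigma)=\max_{0\le M\le I}\operatorname{Tr}M(\rho-\gamma\sigma). \tag{II.1}
$$

*Proof.* Since $X\le X^+$, we have $\operatorname{Tr}CX\le\operatorname{Tr}CX^+\le c\operatorname{Tr}X^+$. For $c=1$, the projector onto the support of $X^+$ gives equality. ∎

We can now prove the theorem of [3].

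**Theorem II.2.** *For every channel $\mathcal N$ and every $\gamma\ge1$,*

$$
\eta_\gamma(\mathcal N)=\sup_{|\varphi\rangle\perp|\psi\rangle}E_\gamma(\mathcal N(\varphi)\|\mathcal N(\psi)). \tag{II.2}
$$

*Proof.* Call the right-hand side $\delta$. Orthogonal pure states have $E_\gamma(\varphi\|\psi)=1$, so $\eta_\gamma(\mathcal N)\ge\delta\ge0$.

For the converse, fix a measurement $M$ and put $A=\mathcal N^\dagger(M)\ge0$. Let $a$ and $b$ be the largest and smallest eigenvalues of $A$, and choose corresponding orthonormal eigenvectors $|\varphi\rangle$ and $|\psi\rangle$. By Lemma II.1,

$$
a-\gamma b=\operatorname{Tr}M\big(\mathcal N(\varphi)-\gamma\mathcal N(\psi)\big)\le\delta. \tag{II.3}
$$

Every eigenvalue of $A$ therefore lies in $[b,\gamma b+\delta]=[b,\gamma b]+[0,\delta]$. Splitting each eigenvalue accordingly, we get

$$
A=B+C,\qquad bI\le B\le\gamma bI,\qquad 0\le C\le\delta I. \tag{II.4}
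$$

For any states $\rho,\sigma$ we have $\operatorname{Tr}B\rho\le\gamma b\le\gamma\operatorname{Tr}B\sigma$. Hence

$$
\operatorname{Tr}M\big(\mathcal N(\rho)-\gamma\mathcal N(\sigma)\big)
=\operatorname{Tr}(B+C)(\rho-\gamma\sigma)
\le\operatorname{Tr}C(\rho-\gamma\sigma)
\le\delta\,E_\gamma(\rho\|\sigma), \tag{II.5}
$$

where the last step is Lemma II.1. Maximizing over $M$ gives $\eta_\gamma(\mathcal N)\le\delta$. ∎

An explicit choice in (II.4) is $C=(A-\gamma bI)^+$. With $\gamma=e^\epsilon$, the operator $B$ satisfies the pure privacy inequality on all pairs of states, so any violation must come from $C$.

Let us compare this with the earlier proofs. In [3], the divergence is rewritten as a trace norm, which is bounded through a double eigenvector expansion, two triangle inequalities and the sign of a correction term. The shorter route of [8], [9] avoids the trace norm. With $t=E_\gamma(\rho\|\sigma)>0$, it has the following steps.

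1. Compute the traces of both parts of $\rho-\gamma\sigma$ and normalize them to states $\tau_+$ and $\tau_-$.
2. Use homogeneity to write the output divergence as $tE_\beta(\mathcal N(\tau_+)\|\mathcal N(\tau_-))$, at the new parameter $\beta=1+(\gamma-1)/t$.
3. Show that $t\le1$, so that $\beta\ge\gamma$, and return to $\gamma$ by monotonicity of the divergence in its parameter.
4. Expand $\tau_+$ and $\tau_-$ into pure states and apply joint convexity.

The proof above uses none of these steps. It stays at one value of $\gamma$ and forms no auxiliary mixed states. Its only tool is Lemma II.1, which is also the usual starting point for proving the properties needed in steps 3 and 4. It never divides by $E_\gamma(\rho\|\sigma)$, so it establishes

$$
E_\gamma(\mathcal N(\rho)\|\mathcal N(\sigma))\le\eta_\gamma(\mathcal N)\,E_\gamma(\rho\|\sigma) \tag{II.6}
$$

for all states, including pairs of zero divergence, without appeal to data processing. It also gives slightly more than (II.6): for each $M$, a single operator $C$ certifies the bound for all pairs of inputs at once.

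Several ingredients have precedents. Guan, Fang, Huang and Ying [10] characterized privacy for trace distance neighbours by the extreme eigenvalues of $\mathcal N^\dagger(M)$, and the version for arbitrary pairs of inputs is stated in [11, Eq. (6)]. Equation (II.3) is an instance of that idea. Used directly, it bounds the output divergence by $\delta$, and it is the splitting (II.4) that supplies the factor $E_\gamma(\rho\|\sigma)$. For $\gamma=1$ the splitting just subtracts $bI$, and we recover the known duality between Dobrushin's coefficient and the oscillation of observables, developed for cones and quantum channels by Gaubert and Qu [12]. Viewing approximate privacy as pure privacy plus a remainder of size $\delta$ is also familiar for pairs of distributions, see for example [13]. Our contribution is to make such a splitting on the spectrum of the measurement and to derive the theorem from it.

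## III. Quantum differential privacy

We now check that the privacy statements attached to the theorem need no further tools. By (II.1), condition (I.1) is the same as

$$
\sup_{\rho\sim\sigma}E_{e^\epsilon}(\mathcal A(\rho)\|\mathcal A(\sigma))\le\delta, \tag{III.1}
$$

as observed in [3]. Equation (II.1) also shows that $E_\gamma\le E_1\le1$ on states, where $E_1(\rho\|\sigma)=\frac12\|\rho-\sigma\|_1$.

A channel is locally differentially private if (I.1) holds for all pairs of states. The following description is known, see [3], [14] and [9, Eq. (2.11)].

**Corollary III.1.** *A channel $\mathcal A$ is $(\epsilon,\delta)$-locally differentially private if and only if $\eta_{e^\epsilon}(\mathcal A)\le\delta$.*

*Proof.* If (III.1) holds for all pairs, then it holds for orthogonal pure ones, and Theorem II.2 gives $\eta_{e^\epsilon}(\mathcal A)\le\delta$. The converse follows from (II.6) and $E_{e^\epsilon}\le1$. ∎

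Next we recover the decay of $\delta$ with the depth of a noisy algorithm, shown in [3].

**Corollary III.2.** *Let $\mathcal A=\mathcal N_n\circ\mathcal C_n\circ\dots\circ\mathcal N_1\circ\mathcal C_1$ be a composition of channels, and let $\rho\sim\sigma$ mean $\frac12\|\rho-\sigma\|_1\le\kappa$. For every $\epsilon\ge0$, the channel $\mathcal A$ is $(\epsilon,\delta)$-differentially private with*

$$
\delta=\kappa\prod_{i=1}^n\eta_{e^\epsilon}(\mathcal N_i).
$$

*Proof.* Neighbours satisfy $E_{e^\epsilon}(\rho\|\sigma)\le\kappa$. Apply (II.6) to each channel in turn, noting that $\eta_{e^\epsilon}(\mathcal C_i)\le1$ by Theorem II.2. ∎

## IV. Extension to non-linear contraction

The linear bound can be improved when the inputs are known to be close. For this we only have to split the eigenvalues at a different point. The upper bound below is due to Nuradha, George and Hirche [9, Lemma 1] and has a classical predecessor in [15]. For trace distance neighbours, the equality is a form of the eigenvalue criterion of [10].

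**Proposition IV.1.** *Let $\gamma\ge1$, $0<t\le1$ and $\beta=1+(\gamma-1)/t$. For every channel $\mathcal N$,*

$$
\sup_{E_\gamma(\rho\|\sigma)\le t}E_\gamma(\mathcal N(\rho)\|\mathcal N(\sigma))=t\,\eta_\beta(\mathcal N). \tag{IV.1}
$$

*The same value is obtained under the constraint $\frac12\|\rho-\sigma\|_1\le t$.*

*Proof.* Fix a measurement $M$. Equation (II.4) at the parameter $\beta$ gives $\mathcal N^\dagger(M)=B+C$, with $0\le B-bI\le(\beta-1)bI$ and $0\le C\le\eta_\beta(\mathcal N)I$. Either constraint implies $E_\gamma(\rho\|\sigma)\le t$, so Lemma II.1 yields

$$
\operatorname{Tr}B(\rho-\gamma\sigma)\le b(1-\gamma)+(\beta-1)bt=0,
\qquad
\operatorname{Tr}C(\rho-\gamma\sigma)\le t\,\eta_\beta(\mathcal N).
$$

Adding these and maximizing over $M$ proves the upper bound.

For the lower bound, take $|\varphi\rangle\perp|\psi\rangle$ and set $\rho=t\varphi+(1-t)\psi$ and $\sigma=\psi$. These states have trace distance $t$, so they satisfy both constraints. Since $\rho-\gamma\sigma=t(\varphi-\beta\psi)$, their output divergence is $tE_\beta(\mathcal N(\varphi)\|\mathcal N(\psi))$. By Theorem II.2, its supremum over such pairs is $t\,\eta_\beta(\mathcal N)$. ∎

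## V. Conclusions

We proved the orthogonal pure state formula of Hirche, Rouzé and Stilck França for every channel and every $\gamma\ge1$ by diagonalizing one pulled-back measurement. Its two extreme eigenvectors are the orthogonal pure states in the formula, and they confine its spectrum to $[b,\gamma b+\delta]$. Cutting the spectrum at $\gamma b$ leaves one part that cannot contribute to the divergence and another of norm at most $\delta$. Moving the cut gives the sharp non-linear bound.
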